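\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\EE{\mathbb{E}}
\newcommand\RR{\mathbb{R}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{train}}}
\newcommand{\Eall}{\mathcal{E}_{\mathrm{all}}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{example}[theo]{Example}

\title{Out of Distribution Generalization for Linear IRM\\ Without Transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Why should a predictor that is invariant on a few training distributions stay invariant on new ones? The main generalization result of Arjovsky's thesis \cite[Theorems 3.8 and A.2]{thesis}, which first appeared in \cite[Theorems 9 and 10]{irm}, answers this question for linear Invariant Risk Minimization (IRM). It has two halves. The first says that in dimension $d$, given more than $d-r+d/r$ environments in general position, any representation of rank $r$ that meets the IRM constraints yields the causal predictor. The second says that general position fails only on a set of measure zero.

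The first half takes three lines of linear algebra, because general position is defined to be what those lines need. The difficulty is in the second half, whose known proof applies Thom's transversality theorem to manifolds of matrices of fixed rank.

We prove both halves from scratch. We keep the three lines, and we replace the transversality argument by one observation: \emph{if $x_i\neq0$, the equation $\Sigma x=y$ can be solved for the $i$-th column of the symmetric matrix $\Sigma$.} This describes every degenerate family of environments with too few real numbers, and the proof fits in a paragraph. The same description shows that $d-r+2$ generic environments already suffice.

\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:main} states the theorem, explains the proof, and lowers the number of environments. It also settles an ambiguity in the original conclusion, one reading of which needs an extra hypothesis.
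\item Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:forward} discusses its limits.
\item Appendix~\ref{app:extra} has two additional statements, and Appendix~\ref{app:proofs} has all the proofs. The main theorem needs only \ref{pf:null} and \ref{pf:main}.
\end{itemize}

\subsection{Definitions and Terminology}
\begin{itemize}
\item The training environments are $\Etr=\{1,\dots,m\}\subseteq\Eall$. Each $e\in\Eall$ has an input $X^e\in\RR^d$ and a target $Y^e\in\RR$. All random variables have finite second moments.
\item A \emph{representation} $\Phi\in\RR^{d\times d}$ and a \emph{classifier} $w\in\RR^d$ give the \emph{predictor} $\Phi^\top w$. The IRM constraint in environment $e$ is the normal equation
\begin{equation}\label{eq:normal}
\Phi\,\EE[X^e{X^e}^\top]\,\Phi^\top w=\Phi\,\EE[X^eY^e].
\end{equation}
\item A \emph{predictor $v$ is invariant} across a set of environments if $\EE[Y^e\mid v^\top X^e]=v^\top X^e$ in each of them. A \emph{pair $(\Phi,w)$ is invariant} if $\EE[Y^e\mid \Phi X^e]=w^\top\Phi X^e$ in each of them. The second property implies the first for $v=\Phi^\top w$.
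\item A tuple of $m$ symmetric $d\times d$ matrices is a point of $\RR^N$, where $N=md(d+1)/2$. Positions $(l,p)$ and $(p,l)$ count as one entry. \emph{Null} and \emph{almost every} refer to Lebesgue measure.
\end{itemize}

\section{Generalizing from Generic Environments}\label{sec:main}

\subsection{The generalization theorem}

We use the model of \cite{thesis}. For every $e\in\Eall$,
\begin{equation}\label{eq:model}
Y^e=\gamma^\top H^e+\epsilon^e,\qquad H^e\perp\epsilon^e,\qquad \EE[\epsilon^e]=0,\qquad X^e=S(H^e,Z^e).
\end{equation}
The latent variables are $H^e\in\RR^c$ and $Z^e\in\RR^q$, and $Z^e$ may depend on $H^e$ and $\epsilon^e$ in any way. The only condition on $S\in\RR^{d\times(c+q)}$ is that some matrix $\tilde S$ satisfies $\tilde SS(h,z)=h$ for all $h,z$. We write
\[
\beta=\tilde S^\top\gamma,\qquad \Sigma_e=\EE[X^e{X^e}^\top],\qquad b_e=\EE[X^e\epsilon^e],\qquad g_e(x)=\Sigma_ex-b_e .
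\]
Then $Y^e=\beta^\top X^e+\epsilon^e$, and we call $\beta$ the causal predictor. Since $\EE[H^e\epsilon^e]=0$, each $b_e$ lies in the subspace $K=S(\{0\}\times\RR^q)$ of spurious directions.

\begin{assu}[Linear general position of degree $r$ {\cite[Assumption 3.7]{thesis}}]\label{a:gp}
We have $m>d-r+d/r$, and
\[
\dim\spn\{g_1(x),\dots,g_m(x)\}>d-r\qquad\text{for every }x\in\RR^d\setminus\{0\}.
\]
\end{assu}

\begin{theo}\label{theo:main}
Let $1\le r\le d$ and $m>d-r+d/r$.
\begin{enumerate}
\item[(A)] For any fixed $b_1,\dots,b_m\in\RR^d$, Assumption~\ref{a:gp} holds for almost every tuple of symmetric matrices $(\Sigma_1,\dots,\Sigma_m)$, and hence for almost every positive semidefinite tuple.
\end{enumerate}
Now assume \eqref{eq:model} and Assumption~\ref{a:gp}. Let $\Phi$ have rank $r$ and let $w\in\RR^d$.
\begin{enumerate}
\item[(B)] Equation \eqref{eq:normal} holds across $\Etr$ if and only if $\Phi^\top w=\beta$ and $\Phi b_1=\dots=\Phi b_m=0$. In that case the predictor $\Phi^\top w$ is invariant across $\Eall$.
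\item[(C)] If the pair $(\Phi,w)$ is invariant across $\Eall$, then \eqref{eq:normal} holds across $\Etr$. The converse holds whenever $b_1,\dots,b_m$ are linearly independent or span $K$.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

Part (A) is Theorem A.2 of the thesis. To see why it is true, put $k=d-r$. If general position fails at $x$, then $k$ of the vectors $g_e(x)$ span the others. In each of the other $m-k$ environments, $k$ coefficients therefore determine $\Sigma_ex$, which lets us recover an erased column of $\Sigma_e$. We store $k$ numbers in place of $d$, a saving of $r$ per environment, and we pay $d$ numbers once to store $x$. There is a net saving exactly when $(m-k)r>d$, which is the hypothesis on $m$.

Parts (B) and (C) contain Theorem 3.8 of the thesis. Its conclusion is phrased as $\Phi$ eliciting the invariant predictor $\Phi^\top w$ across $\Eall$, and its proof takes this to mean $\Phi^\top w=\beta$. Part (B) gives that conclusion under the same hypotheses. One could also read the phrase as saying that $w$ stays optimal on top of $\Phi$ in every environment. Part (C) proves this stronger reading under a maximal rank condition, which holds for almost every $(b_1,\dots,b_m)\in K^m$. Without some extra condition the stronger reading is false.

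\begin{example}
Take $d=r=m=2$, $c=q=1$, $S=I$ and $\gamma=1$, with $H^e$ and $\epsilon^e$ independent standard Gaussians. For $e=1,2$, let $Z^e$ be an independent centered Gaussian of variance $e$. Then $b_e=0$ and $\Sigma_e=\diag(1,e)$, so Assumption~\ref{a:gp} holds, and $\Phi=I$, $w=(1,0)$ satisfy \eqref{eq:normal}. In a test environment with $Z^e=\epsilon^e$, however, the unique optimal linear classifier on top of $\Phi$ is $(1,1)$.
\end{example}

\subsection{Using fewer environments}

Assumption~\ref{a:gp} ignores one thing we know about a solution of \eqref{eq:normal}: the predictor is orthogonal to the gradients of the training risks \cite[Theorem 3.3]{thesis}. Using this fact, we can also erase one entry from each of the $k$ matrices that were left intact above.

\begin{theo}\label{theo:fewer}
Let $1\le r\le d$ and $m\ge d-r+2$, and fix $\beta,b_1,\dots,b_m$. For $(\Sigma_1,\dots,\Sigma_m)$ outside a null set, parts (B) and (C) of Theorem~\ref{theo:main} hold in model \eqref{eq:model} for all $\Phi$ of rank $r$ and all $w$, without Assumption~\ref{a:gp}.
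\end{theo}
\begin{proof}
See Appendix~\ref{pf:fewer}.
\end{proof}

For rank one, the case behind the IRMv1 objective, the requirement drops from $2d$ environments to $d+1$. Proposition~\ref{prop:sharp} shows that $d-r+2$ cannot be lowered in general.

\section{Related Work}\label{sec:related}

With the statements in hand, we can say what is borrowed and what has changed. The multiple environment framework used here is that of Peters, B\"uhlmann and Meinshausen \cite{icp}. Model \eqref{eq:model}, Assumption~\ref{a:gp}, the statement of (A) and the kernel argument for (B) are due to Arjovsky, Bottou, Gulrajani and Lopez-Paz \cite{irm,thesis}.

Their proof of (A) is the closest earlier work, and the only other proof of it that we know. It differentiates the map $(x,\Sigma_1,\dots,\Sigma_m)\mapsto(g_e(x))_e$ and shows, after an orthogonal change of basis, that the derivative is onto. It then invokes Thom's theorem for each manifold of matrices of a given low rank, imports the codimension of that manifold, and concludes that a transversal intersection must be empty. Our argument ends at the same inequality between dimensions, and can be viewed as writing explicit coordinates for the degenerate configurations. With those coordinates, the derivative computation, the rank manifolds, their codimension formula and the transversality theorem all become unnecessary.

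Counting parameters is a classical technique, as is describing a matrix of low rank through a few of its columns. The one analytic fact we use, Lemma~\ref{lem:null}, is the well-known elementary case of Sard's theorem (see \cite[Chapter 6]{lee}). We include its short proof.

Several later papers study related guarantees. Ahuja et al.\ \cite{ahuja} extend the linear theory to finite samples and polynomial models. Rosenfeld, Ravikumar and Risteski \cite{risks} obtain a simpler threshold, with a matching lower bound, for a Gaussian classification model. Their result does not cover \eqref{eq:model}. Chen et al.\ \cite{chen} prove a lower bound for IRM in a related model by intersecting ellipsoids. These two lower bounds are precedents for Proposition~\ref{prop:sharp}. Kamath et al.\ \cite{kamath} show that optimality among linear classifiers can be much weaker than invariance of conditional expectations, and part (C) gives a setting where the two agree. We are not aware of an earlier statement of the threshold $d-r+2$ for model \eqref{eq:model}.

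\section{Looking Forward}\label{sec:forward}

As in the thesis, genericity here means that all entries of the matrices $\Sigma_e$ are free to vary. If $S$ is not onto, these matrices are all singular, and one should first restrict the problem to the range of $S$. A more serious limit is that environments produced by a few sparse interventions may lie entirely in the exceptional set. Our proof identifies the freedom it uses, namely the ability to solve for a column, and it would be useful to know which families of interventions provide enough of it. We make no claim about the nonlinear results of the thesis.

\appendix

\section{Additional Statements}\label{app:extra}

\begin{lemma}\label{lem:null}
If $U\subseteq\RR^n$ is open, $f:U\to\RR^N$ is smooth and $n<N$, then $f(U)$ is null.
\end{lemma}

The next proposition serves only to show that Theorem~\ref{theo:fewer} is sharp.

\begin{prop}\label{prop:sharp}
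Let $S$ be onto, $\beta\ne0$, $1\le r<d$, $m=d-r+1$ and $b_1=\dots=b_m=0$. There is a nonempty open set of positive definite tuples $(\Sigma_e)$, each realized by model \eqref{eq:model}, for which \eqref{eq:normal} has a solution across $\Etr$ with $\Phi$ of rank $r$ and $\Phi^\top w\neq\beta$.
\end{prop}

In the remaining case $r=d$ and $m=1$, such a solution is $\Phi=I$, $w=\beta+\Sigma_1^{-1}b_1$, whenever $\Sigma_1$ is invertible and $b_1\ne0$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:null}}\label{pf:null}
\begin{proof}
The set $U$ is a countable union of closed cubes, and $f$ is Lipschitz on each. Cut one such cube into $t^n$ equal subcubes. Its image is then covered by $t^n$ balls of radius $O(1/t)$, whose total volume $O(t^{n-N})$ tends to $0$ as $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{pf:main}
\begin{proof}
\textbf{(A)} Put $k=d-r$, and suppose general position fails at $x\neq0$. Choose $i$ with $x_i\ne0$, and a set $J$ of $k$ environments whose vectors $g_j(x)$ span all the $g_e(x)$. For suitable real numbers $a_{ej}$,
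\[
\Sigma_ex=y_e:=b_e+\sum_{j\in J}a_{ej}(\Sigma_jx-b_j)\qquad(e\notin J).
\]
Solve this for the $i$-th column of $\Sigma_e$:
\begin{equation}\label{eq:column}
(\Sigma_e)_{li}=\frac1{x_i}\Big((y_e)_l-\sum_{p\ne i}(\Sigma_e)_{lp}\,x_p\Big).
\end{equation}
We apply \eqref{eq:column} first for $l\ne i$, where the sum avoids row and column $i$, and then for $l=i$, where by symmetry it uses the entries just found. This expresses $(m-k)d$ entries of the tuple as smooth functions, on $\{x_i\neq0\}$, of the remaining entries, the $(m-k)k$ numbers $a_{ej}$, and $x$. The tuple therefore lies in the image of a smooth map, determined by $(i,J)$, whose number of variables is
\[
N-(m-k)d+(m-k)k+d\;=\;N-(m-k)r+d\;<\;N .
\]
Each such image is null by Lemma~\ref{lem:null}, and there are finitely many pairs $(i,J)$.

\medskip\noindent
\textbf{(B)} Put $x=\Phi^\top w-\beta$. Since $\EE[X^eY^e]=\Sigma_e\beta+b_e$, equation \eqref{eq:normal} reads $\Phi g_e(x)=0$. As $\dim\Ker\Phi=d-r$, Assumption~\ref{a:gp} allows this across $\Etr$ only if $x=0$, and for $x=0$ it reads $\Phi b_e=0$. The predictor $\beta$ is invariant across $\Eall$ because $\epsilon^e$ is centered and independent of $\beta^\top X^e=\gamma^\top H^e$.

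\medskip\noindent
\textbf{(C)} An invariant pair satisfies $\EE[\Phi X^e(Y^e-w^\top\Phi X^e)]=0$, which is \eqref{eq:normal}. Conversely, suppose \eqref{eq:normal} holds across $\Etr$. By (B), the $m>d-r$ vectors $b_e$ lie in $\Ker\Phi$. They are thus dependent, so by hypothesis they span $K$, and $K\subseteq\Ker\Phi$. Hence $\Phi X^e=\Phi S(H^e,0)$ is independent of $\epsilon^e$ for every $e\in\Eall$. Since $Y^e=w^\top\Phi X^e+\epsilon^e$ by (B), the pair is invariant.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:fewer}}\label{pf:fewer}
\begin{proof}
The proofs of (B) and (C) used Assumption~\ref{a:gp} only to get $m>d-r$ and to exclude solutions with $x=\Phi^\top w-\beta\ne0$. So it suffices to show that the tuples admitting such a solution form a null set.

For such a solution, all the $g_e(x)$ lie in $\Ker\Phi$, which has dimension $k=d-r$. The construction in (A) then recovers the tuple from $N-(m-k)r+d$ variables, which include $x$ and all entries of $\Sigma_j$ for $j\in J$. If $x=-\beta$, then $x$ is a fixed constant, and $N-(m-k)r<N$ variables suffice.

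Otherwise, we use $(x+\beta)^\top g_j(x)=w^\top\Phi g_j(x)=0$, that is,
\begin{equation}\label{eq:orth}
(x+\beta)^\top\Sigma_jx=(x+\beta)^\top b_j\qquad(j\in J).
\end{equation}
By \eqref{eq:column}, the map $\Sigma\mapsto\Sigma x$ takes the symmetric matrices onto $\RR^d$. Since $x+\beta\neq0$, some entry of $\Sigma$ has a nonzero coefficient in the linear form $\Sigma\mapsto(x+\beta)^\top\Sigma x$. This coefficient is a polynomial in $x$. On the open set where it does not vanish, \eqref{eq:orth} gives that entry of $\Sigma_j$ as a smooth function of $x$ and the other entries of $\Sigma_j$. Dropping these $k$ variables leaves
\[
N-(m-k)r+d-k=N-(m-k-1)r<N .
\]
There are finitely many choices of $i$, $J$ and the entry, so Lemma~\ref{lem:null} finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Put $k=d-r$, so that $m=k+1$. Order the coordinates so that $\beta=(\beta',\beta'')\in\RR^r\times\RR^k$ has $\beta''\ne0$. For $u\in\RR^r$ and $B\in\RR^{r\times k}$, take
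\[
\Phi=\begin{pmatrix}I_r&B\\0&0\end{pmatrix},\qquad w=(u,0),\qquad \Phi^\top w=(u,B^\top u).
\]
The conditions $\Phi g_e(\Phi^\top w-\beta)=0$ form a system of $r(k+1)$ equations in the $r(k+1)$ unknowns $(u,B)$.

The linear map $D\mapsto D\beta''$ from symmetric matrices to $\RR^k$ is onto, hence open. We can therefore choose positive definite $D_1,\dots,D_{k+1}$ such that the points $D_e\beta''$ are affinely independent. At $\Sigma_e=\diag(I_r,D_e)$ the system is
\[
u-\beta'+BD_e(B^\top u-\beta'')=0\qquad(e=1,\dots,k+1).
\]
It has the solution $(u,B)=(\beta',0)$, where its derivative is $(\dot u,\dot B)\mapsto(\dot u-\dot BD_e\beta'')_e$. This derivative is invertible, because an affine map on $\RR^k$ that vanishes at $k+1$ affinely independent points is zero. By the implicit function theorem, every nearby tuple has a solution whose predictor is close to $(\beta',0)$, and so differs from $\beta$.

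To realize a positive definite tuple in \eqref{eq:model}, take $X^e\sim\mathcal N(0,\Sigma_e)$ and an independent standard Gaussian $\epsilon^e$, and set $(H^e,Z^e)=RX^e$ for a right inverse $R$ of $S$.
\end{proof}

\end{document}
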